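# A TIGHT DEPTH–WIDTH FRONTIER FOR PRIOR-GUIDED SEARCH UNDER SHARP GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search that runs $b$ evaluations at a time must still wait for feedback between batches. Anonymous (2026) showed that $O(1+d_{\rm eff}\log(W/\varepsilon)/\log(b/\nu_{\rm eff}))$ rounds suffice to reach regret $\varepsilon$, provided the prior is aligned with the geometry and $b$ exceeds an overhead $\nu_{\rm eff}$. A matching lower bound was left open. We prove an upper bound for every prior, width, and noise level, together with a lower bound of the same form. Consider a domain of fixed dimension with $\nu$ pieces, condition number $\chi$, and a prior giving mass $p$ to the $\varepsilon/2$-optimal designs. With exact evaluations, fixed confidence, and $p$ below an explicit threshold, the minimax number of rounds is

$$\Theta\left(1+\frac{\min\{\log(1/p),\ \log(W/\varepsilon)\}}{\log(2+b/\nu)}+\frac{\nu\chi^d\log(W/\varepsilon)}{b}\right).$$

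The term that shrinks only logarithmically with width is thus controlled by prior mass, and conditioning enters only the term that parallelizes perfectly. With noise, our bounds agree up to a factor $O(\log(\nu\chi^d))$ in the noise variance. The lower bound also settles the open question.

## 1 INTRODUCTION

When evaluations are expensive and run in parallel, the number of feedback rounds governs the duration of a search. Anonymous (2026) measures this cost by $N^\star(\varepsilon,b,\delta)$, the number of rounds of $b$ evaluations needed to reach regret $\varepsilon$ with probability $1-\delta$. For Lipschitz objectives with range $W$ and sharp growth, that paper proves

$$N^\star(\varepsilon,b,\delta)=O\left(1+\frac{d_{\rm eff}\log(W/\varepsilon)}{\log(m/\nu_{\rm eff})}\right). \tag{1}$$

Each round evaluates $m>\nu_{\rm eff}$ designs, replicated often enough to resolve differences of size $\varepsilon$. The exponent $d_{\rm eff}$ is defined through the prior mass of near-optimal sets. The overhead $\nu_{\rm eff}$ is at least of order $\nu(8\chi)^{d_{\rm eff}}$, where $\nu$ counts the pieces of the domain and $\chi$ is the ratio of the upper and lower slopes.

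The prior enters the proof of (1) only through an alignment assumption, which requires $d_{\rm eff}$ to bound covering numbers as well. On a disk this forces $d_{\rm eff}\ge2$, so (1) cannot show any gain over the uniform prior. The bound is also silent for narrow batches, and it leaves open whether its dependence on width, conditioning, and noise is necessary.

We address these questions by separating two costs. Locating the good region costs depth: a round of width $b$ reduces the relevant prior mass by a factor polynomial in $b/\nu$. Checking that no better design is hidden at an intermediate scale costs evaluations, but many scales can be checked at once.

We make three contributions:

- We prove an **upper bound for arbitrary priors** at every width $b\ge1$, with no alignment assumption and an explicit rule for replication (Theorem 1).
- We prove a **lower bound of the same form** for randomized policies with real-valued feedback (Theorem 2). It answers the question in Remark 1 of Anonymous (2026).
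- We show that **conditioning can be removed from the logarithm** in (1). This improves the bound even when the prior carries no information.

## 2 RELATED WORK

**Batched optimization under growth conditions.** Besides (1), the closest result is that of Liu et al. (2024), who assume two-sided growth around a single optimum. They attain near-optimal cumulative regret over $T$ evaluations with $O(\log\log T)$ batches and prove a corresponding batch lower bound. Feng et al. (2022) treat Lipschitz bandits, following Perchet et al. (2016) and Gao et al. (2019) for finitely many arms. These analyses leave batch sizes unrestricted and use no prior. Our noise term is a prior-dependent, fixed-width counterpart of their doubly logarithmic batch count.

**Search with a prior.** Karbasi et al. (2012) and Kazemi et al. (2018) locate a target by sequential comparisons, at a cost governed by the entropy and doubling constant of its distribution. Dinitz et al. (2024) and Dinitz & Dong (2026) study distributional predictions on lines and trees. Hennig et al. (2026) bound the evaluations saved by priors on arm means. We count parallel rounds, and our prior need not be doubling.

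**Parallel lower bounds.** Parallel search on the line goes back at least to Karp & Miranker (1968). Liu (2026) proves a tight reciprocal-logarithmic round complexity for stationary points of one-dimensional weakly convex functions. Our constructions use standard devices: a hidden bump, a word encoded by nested cells, and a round-by-round change of measure as in batched bandits. They are arranged to respect growth, fragmentation, and prior mass simultaneously.

**Algorithmic ingredients.** Our use of the prior is the density-net construction of Chan et al. (2006). Probing a geometric sequence of radii around an incumbent appears in Golovin et al. (2020). Bounding the rank of the best point of a random sample is the familiar warm start of Aldous (1983).

## 3 PROBLEM FORMULATION: THE $(N,b)$ FRONTIER

Let $\mathcal X$ be a metric space with a probability measure $\pi$, the prior. An unknown objective $f:\mathcal X\to\mathbb R$ attains its maximum and has range at most $W$. Define

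$$r(x)=\max f-f(x),\qquad \mathcal Z_w=\{x:r(x)\le w\}.$$

An evaluation at $x$ returns $f(x)$ plus independent, centered, $\sigma$-sub-Gaussian noise. We allow $\sigma=0$. In each round a policy commits to at most $b$ evaluations, with repetitions allowed, and then sees the results.

Throughout, $0<\varepsilon\le W/2$, $0<\delta\le1/2$, and $\Lambda=\log(W/\varepsilon)$. Balls are closed, and all sets that arise are assumed measurable. A set is $r$-separated if its pairwise distances are at least $r$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

**Definition 1 (Round complexity).** For a class of objectives on $(\mathcal X,\pi)$, $N^\star(\varepsilon,b,\delta)$ is the least $N\ge1$ such that some $N$-round policy reports $\widehat x$ with $\Pr(r(\widehat x)>\varepsilon)\le\delta$ for every objective in the class. The policy may be randomized. It knows $\mathcal X$, $\pi$, $\sigma$, and the parameters of the class.

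## 4 THE DEPTH–WIDTH EXCHANGE FOR ARBITRARY PRIORS

### 4.1 Three conditions

The domain is divided into known nonempty pieces $\mathcal X_1,\dots,\mathcal X_\nu$.

**(G) Growth.** On each piece, $f$ has a maximizer $x_a^\star$, and

$$\mu\,{\rm dist}(x,x_a^\star)\le f(x_a^\star)-f(x)\le L\,{\rm dist}(x,x_a^\star)\qquad(x\in\mathcal X_a).$$

We write $\chi=L/\mu\ge1$.

**(P) Packing.** There are $A,d\ge1$ with the following property. If $\mathcal X_a$ meets $\mathcal Z_{\varepsilon/2}$, $R\ge\varepsilon/L$, and $0<r\le R$, then every $r$-separated subset of $\mathcal X_a\cap B(x_a^\star,R)$ has at most $A(R/r)^d$ points.

**(M) Mass.** $\pi(\mathcal Z_{\varepsilon/2})\ge p$, where $p\in[0,1]$.

Condition (P) holds in every subset of $\mathbb R^d$ with $A=3^d$, and (M) is vacuous when $p=0$. Nothing ties $p$ to $d$.

### 4.2 A two-sided exchange law

Set

$$H=\min\{\log(1/p),\ d\Lambda\},\qquad \lambda(t)=d\log(2\chi)+\log(1+t),$$

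$$\Phi(K,S)=1+\frac{K(\Lambda+S)}{b}+\frac{H}{\lambda(b/K)}+d\log\left(1+\frac{H}{d\,\lambda(b/(KS))}\right). \tag{2}$$

Here $K$ will be the number of designs needed to inspect one scale, and $S$ the number of replicates needed to resolve differences of size $\varepsilon$.

**Theorem 1 (Upper bound).** *Assume (G), (P), and (M). Let*

$$K=\nu\lceil A(48\chi)^d\rceil,\qquad S=1+\frac{\sigma^2}{\varepsilon^2}\log\frac K\delta .$$

*For every $b\ge1$,*

$$N^\star(\varepsilon,b,\delta)\lesssim \log(2/\delta)\,\Phi(K,S).$$

*If $b\ge\chi^dKS$, the factor $\log(2/\delta)$ can be omitted.*

**Theorem 2 (Lower bound).** *Let $d,\nu,b$ be positive integers. Suppose $\chi\ge12$, $W\ge32\varepsilon$, $\delta\le1/4$, and $p\le1/(\nu^2\chi^d\Lambda)$. Put*

$$K_-=\nu(\chi/6)^d,\qquad S_-=1+\sigma^2/\varepsilon^2 .$$

*There is a finite $\mathcal X\subset\mathbb R^d$ with $\nu$ pieces such that, for the uniform prior and Gaussian noise of variance $\sigma^2\ge0$, the class defined by (G), (P), and (M) has*

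$$N^\star(\varepsilon,b,\delta)\gtrsim\Phi(K_-,S_-).$$

*This remains true if the objectives must be $L$-Lipschitz on all of $\mathcal X$.*

**Corollary 1 (Minimax frontier).** *Fix $d$ and $\delta$. In the parameter range of Theorem 2, take the worst case over domains in $\mathbb R^d$ and priors. If $\sigma=0$, then*

$$N^\star=\Theta\left(1+\frac{H}{\log(2+b/\nu)}+\frac{\nu\chi^d\Lambda}{b}\right). \tag{3}$$

*If $\nu$ and $\chi$ are also fixed, then uniformly in $\sigma>0$,*

$$N^\star=\Theta\left(1+\frac{H}{\log(2+b)}+\frac{\Lambda+\sigma^2/\varepsilon^2}{b}+\log\Big(1+\frac{H}{\log(2+b\varepsilon^2/\sigma^2)}\Big)\right). \tag{4}$$

**Corollary 2 (Under the earlier hypotheses).** *Assume the hypotheses of (1), recalled in Appendix A.4, with $d_{\rm eff}\ge1$ and covering constant $C_0\ge1$. Then (G) and (P) hold with $d=d_{\rm eff}$ and $K\le2\cdot9^d\nu_{\rm eff}^2$. If $m\ge K^2$, then*

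$$N^\star\lesssim1+\frac{\min\{\log(1/p),\ d_{\rm eff}\Lambda\}}{\log m}+\frac{K\Lambda}{m}.$$

Since $K/m\le m^{-1/2}$, the last bound is at most a constant times (1). Section 6 gives cases where the improvement is unbounded. All proofs are in Appendix A.

## 5 FROM THE EXCHANGE LAW TO A SEARCH POLICY

The policy behind Theorem 1 has three components:

1. **Propose from the prior**, so that every ball with substantial mass has an evaluated design nearby.
2. **Certify many scales together.** The largest scale at which the incumbent can be improved reveals its regret.
3. **Refine a short list.** After random sampling, few designs beat the incumbent, so only their neighborhoods need a fine search.

### 5.1 Scores and state

Rescale the metric so that $L=1$. The pieces are searched independently, with equal shares of the slots. If $b\ge\nu$, each receives $\lfloor b/\nu\rfloor$ slots per round. Otherwise each receives one slot every $\lceil\nu/b\rceil$ rounds. In either case, a batch of $n$ evaluations in one piece takes at most $1+2\nu n/b$ rounds. From now on, balls are taken within the piece being searched.

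Put

$$K_0=K/\nu,\quad D=\lceil b/K\rceil,\quad q=\frac b{KS},\quad w_i=2^{i-1}\varepsilon,\quad J=\lceil\log_2(W/\varepsilon)\rceil+2.$$

Choose nested sets $\mathcal N_J\subseteq\dots\subseteq\mathcal N_0$, where $\mathcal N_i$ is a maximal $(w_i/16)$-separated subset of the piece.

To *measure $y$ at level $i$* means to average fresh evaluations of $y$ and subtract $w_i/32$. The result is a *score* of $y$. The $t$-th level-$i$ measurement in a piece uses

$$\ell_{i,t}=1+\left\lceil\frac{2048\sigma^2}{w_i^2}\log\frac{32\nu2^it^2}{\delta^2}\right\rceil \tag{5}$$

evaluations. Let $v$ be the highest score so far in the piece, and let the *incumbent* $x$ attain it. The policy also keeps an integer *state* $j$, intended to certify that the maximum on the piece is at most $v+w_j$. It begins by measuring any point at level $J$ and setting $j=J$.

### 5.2 One epoch

An epoch has a *floor* $\phi\in\{0,\dots,j-1\}$ and an integer parameter $s\ge1$. It calls the following subroutine twice.

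**Certify.** If the current state $j$ equals $\phi$, do nothing. Otherwise freeze the current $x$ and $v$. For $i=j,j-1,\dots,\phi+1$, *rung $i$* is the set $\mathcal N_i\cap B(x,2\chi w_i)$. It is omitted if it has more than $K_0$ points. Measure the rungs in this order, $D$ per batch, with rung $i$ at level $i$. Rung $i$ *fires* if one of its scores exceeds $v+w_i/4$. Stop after the first batch containing a firing rung, and set the state to $i-1$ for the largest firing $i$. If no rung fires, set the state to $\phi$.

In the four steps below, $x$ and $j$ denote their values at the start of the epoch, and

$$B=B(x,2\chi w_j),\quad m=K_0s,\quad \beta=\lceil\chi^{d/2}\rceil,$$

$$k=\left\lfloor\tfrac1d\log_2\max\{s,\chi^{d/2}\}\right\rfloor,\quad l=\max\{\phi,j-k\}.$$

1. **Propose.** Measure the following two sets at level $\phi$, in one batch.
   - *Density net.* Call a ball $B'$ heavy if $\pi(B'\cap B)\ge\pi(B)/m>0$. For $i=\phi,\dots,j$ in turn, keep choosing heavy balls of radius $w_i$ disjoint from all those already chosen, until none remains. Take their centers. Disjointness implies that there are at most $m$.
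   - *Random sample.* Let $F=\mathcal N_l\cap B$. Take a uniformly random subset of size $\min\{m,|F|\}$. Omit this sample if $|F|>K_02^{dk}$.
2. **Certify.**
3. **Refine.** Select the $\beta$ measured points of $\mathcal N_l$ with the highest scores so far, or all of them if there are fewer. In one batch, measure $\mathcal N_l\cap B(y,w_j)$ at level $\phi$ for each selected $y$. Omit any such set with more than $K_0\chi^{-d}2^{dk}$ points.
4. **Certify.**

Steps 1 and 3 each make at most $2m$ measurements.

### 5.3 Allocating designs and replicates

Let $N=\lceil C_\star\Phi(K,S)\rceil$ for a large absolute constant $C_\star$, and let

$$h=\lceil H/d+2\log_2N\rceil,\qquad s(\phi)=\min\{D,\ \lceil\sqrt q\,\rceil2^\phi\}.$$

Write $\bar k(\phi)$ for the value of $\max\{1,k\}$ when $s=s(\phi)$. An epoch starting at state $j\ge1$ uses $s=s(\phi)$, where

$$\phi=\begin{cases}0,&j\le\bar k(0),\\ \min\{h,\lfloor j/2\rfloor\},&j>\bar k(0).\end{cases} \tag{6}$$

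A *run* performs epochs in each piece until the state is $0$ or $N$ epochs have been completed. The policy executes only the first $N$ rounds of a run. It makes $\lceil\log_2(2/\delta)\rceil$ independent runs, or one run if $q\ge\chi^d$. It reports the point with the highest score over all pieces and runs.

The parameter $p$ is used only to set $N$ and $h$. If the number of rounds is prescribed, one can take the smallest $p$ for which the bound fits, so the true mass need not be known.

## 6 COMPARISON WITH THE EARLIER BOUND

We consider three questions, keeping $d$ and $\delta$ fixed.

**Q1: Can a prior beat the covering exponent?** Take the noiseless cone on a disk from Anonymous (2026), with the radial prior $\pi(\mathcal Z_w)=(w/W)^\alpha$. Alignment requires $\alpha\ge2$. Theorem 1 gives $O(1+\alpha\Lambda/\log(2+b)+\Lambda/b)$ for every $\alpha>0$. For a larger separation, take a prior with $p=\Lambda^{-10}$ and let $b=\lceil\Lambda\rceil$. Theorem 1 gives $O(1)$ rounds. With covering exponent $2$, (1) gives order $\Lambda/\log\Lambda$, while independent sampling guarantees only order $\Lambda^9$.

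**Q2: Does conditioning reduce the effective width?** Let $\sigma=0$, $\nu=1$, $p=0$, $d_{\rm eff}=d$, and $b\asymp\chi^d\log\chi$ with $\chi\to\infty$. Then (1) is of order $1+\Lambda/\log\log\chi$, whereas the frontier (3) is of order $1+\Lambda/\log\chi$.

**Q3: What does fixed replication cost?** Fix $\nu$ and $\chi$, let $\sigma=W=1$, and let $b$ be a large constant times $\Lambda/\varepsilon^2$. The replication required in (1) leaves $m=O(1)$, so that bound is of order $\Lambda$. Equation (4) gives order $1+\log(1+H/\log\Lambda)$. Without a prior this is the doubly logarithmic order familiar from batched bandits. It is constant when $1/p$ is polynomial in $\Lambda$.

## 7 CONCLUSION

Under sharp growth, the logarithmic part of the depth–width tradeoff is governed by the prior mass of the target. Inspecting every scale has a separate cost, which decreases in proportion to the width. Both costs are necessary.

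Some gaps remain. With noise and growing $\nu$ or $\chi$, the bounds differ by the factor $\log(K/\delta)$ in $S$. We have not optimized the dependence on $\delta$ or the constants exponential in $d$. Theorem 2 concerns worst-case domains and excludes large $p$. When the embedding dimension exceeds $d_{\rm eff}$, (1) may still be the better bound for $\nu_{\rm eff}<m<K^2$. Finally, our policy uses the pieces and the constants $\mu,A,d$, which the elimination rule behind (1) does not need, and we do not charge for computation between rounds.

## A FORMAL THEORY

### A.1 Notation and calibration

We keep the normalization $L=1$. To analyze a run, we imagine that it continues past the $N$-round cutoff until its stopping rule applies.

Fix one piece $\mathcal X_a$. If $p>0$, choose it so that

$$\pi(\mathcal Z_{\varepsilon/2}\cap\mathcal X_a)\ge p\,\pi(\mathcal X_a)>0,$$

which is possible by averaging. If $p=0$, choose a piece containing a global maximizer. In both cases (P) applies to this piece. We use the following notation.

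| Symbol | Meaning |
|---|---|
| $x^\star,\ f^\star$ | Maximizer and maximum on the piece; $f^\star\ge\max f-\varepsilon/2$ |
| $\gamma$ | The deficit $f^\star-v$, which never increases |
| $y_i$ | A point of $\mathcal N_i$ within $w_i/16$ of $x^\star$ |
| $P(i)$ | $\pi(B(x^\star,3\chi w_i))/\pi(\mathcal X_a)$, used when $p>0$ |
| $\lambda_1,\ \lambda_2$ | $\lambda(b/K)$ and $\lambda(q)$, so that $\lambda_1\ge\lambda_2\ge d\log2$ |

By (G), $\mathcal Z_{\varepsilon/2}\cap\mathcal X_a\subseteq B(x^\star,\chi w_0)$. Hence $p\le P(i)\le1$ for all $i\ge0$.

Let $\mathcal E$ be the event that, in every piece and at every level $i$, each level-$i$ measurement of the run satisfies

$$f(y)-w_i/16\le{\rm score}\le f(y). \tag{7}$$

By (5) and the sub-Gaussian tail bound, the $t$-th level-$i$ measurement in a piece violates (7) with probability at most $\delta^2/(16\nu2^it^2)$. Summing over pieces, $i\ge0$, and $t\ge1$ gives $\Pr(\mathcal E^c)\le\delta^2/4$.

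On $\mathcal E$, condition (G) gives ${\rm dist}(x,x^\star)\le\chi\gamma$. The invariant $\gamma\le w_j$ holds initially, because $\gamma\le W+w_J/16\le w_J$.

### A.2 Proof of Theorem 1

#### A.2.1 Certification

**Lemma 1 (An improvement certifies a scale).** *Work on $\mathcal E$. Suppose Certify starts with state $j>\phi$, best score $v$, and deficit $\gamma\le w_j$. Let $i_\star$ be the least $i\ge\phi$ with $\gamma\le w_i$, and let $j'$ be the resulting state. Then:*

1. *$\phi\le j'\le\min\{i_\star,j-1\}$, and the invariant is preserved.*
2. *At most $\lceil(j-j')/D\rceil$ batches are used.*
3. *If $j'>\phi$, then $y_{j'+1}$ receives a score greater than $v+w_{j'+1}/8$.*

*Proof.* Consider a rung $i\ge i_\star$. Since ${\rm dist}(x,x^\star)\le\chi w_i$, the rung contains $y_i$ and lies in $B(x^\star,3\chi w_i)$. By (P), it has at most $A(48\chi)^d\le K_0$ points, so it is not omitted. When it is measured, (G) and (7) give $y_i$ a score of at least $f^\star-w_i/8$.

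If $i_\star>\phi$, then $\gamma>w_{i_\star}/2$, so rung $i_\star$ fires when reached. Conversely, a rung $i$ can fire only if $\gamma>w_i/4$, which forces $i\le i_\star+1$.

Thus if no rung fires, then $i_\star=\phi=j'$ and the invariant holds. Otherwise the largest firing rung $i$ belongs to $\{i_\star,i_\star+1\}$. The score of $y_i$ is then at least $f^\star-w_i/8>v+w_i/8$, and the new deficit is at most $w_i/8\le w_{i-1}$. In either case, the scan ends with the batch containing rung $j'+1$. $\square$

#### A.2.2 Progress in one epoch

Order $F$ by decreasing $f$, breaking ties in a fixed way. Call an epoch *lucky* if its sample contains one of the first $\beta$ points of $F$. By convention, it is also lucky if $F$ is empty or the sample is omitted.

**Lemma 2 (Contraction of scale and mass).** *Given the past, an epoch is lucky with probability at least $1/2$. It is always lucky if $s\ge\chi^{d/2}$. On $\mathcal E$, an epoch leading from state $j$ to state $j^+$ satisfies:*

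1. *$j^+\le j-1$.*
2. *If the epoch is lucky, then $j^+\le\max\{\phi,j-k\}$.*
3. *If $p>0$ and $j^+\ge\phi+3$, then $P(i)<P(j)/m$ for all $0\le i\le j^+-c$, where $c=3+\lceil\log_2(3\chi)\rceil$.*

*Proof.* For the probability statement, we may assume $0<|F|\le K_02^{dk}$. If $|F|\le m$, the whole set is sampled. This is always the case when $s\ge\chi^{d/2}$. Otherwise $|F|\le K_0\chi^{d/2}$, and the probability of missing the first $\beta$ points is at most $\exp(-\beta m/|F|)\le e^{-1}$.

Now work on $\mathcal E$, and let $j'$ be the state after Step 2. Claim 1 follows from Lemma 1. The invariant also gives

$$B(x^\star,\chi w_j)\subseteq B\subseteq B(x^\star,3\chi w_j). \tag{8}$$

*Claim 2.* By (8) and (P), $F$ contains $y_l$ and has at most $K_02^{dk}$ points. A lucky epoch therefore measures a point $z$ among the first $\beta$ points of $F$. If $v_1$ is the best score after Step 1, then $f(z)\le v_1+w_\phi/16$.

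Suppose $y\in\mathcal N_l$ has a score exceeding $v_1+w_\phi/16$. Then $f(y)>f(z)$ and $f^\star-f(y)\le w_j$. By (G) and (8), $y$ lies in $F$, where it precedes $z$. There are thus fewer than $\beta$ such points, and Step 3 selects all of them.

If $j'\le l$, there is nothing to prove. Otherwise $y_{j'+1}\in\mathcal N_{j'+1}\subseteq\mathcal N_l$ is one of these points, by Lemma 1(3). The set $\mathcal N_l\cap B(y_{j'+1},w_j)$ contains $y_l$ and lies in $B(x^\star,3w_j)$. By (P), its size is at most

$$A(48\cdot2^k)^d\le K_0\chi^{-d}2^{dk},$$

so it is measured. Afterwards $\gamma\le w_l/16+w_\phi/16\le w_l$. Lemma 1 applied to Step 4 gives $j^+\le l$.

*Claim 3.* Let $i_0=j^+-3\ge\phi$. By (8), $\pi(B)>0$. Suppose $B(x^\star,w_{i_0})$ were heavy. By the greedy construction, it would meet a chosen ball of radius at most $w_{i_0}$. The center of that ball is within $2w_{i_0}$ of $x^\star$, so after Step 1,

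$$\gamma\le2w_{i_0}+w_\phi/16\le w_{i_0+2}.$$

Lemma 1 would give $j'\le i_0+2<j^+$, a contradiction. Hence this ball is not heavy. It is contained in $B$, so

$$\pi(B(x^\star,w_{i_0}))<\pi(B)/m\le\pi(\mathcal X_a)P(j)/m .$$

Finally, $i\le j^+-c$ implies $3\chi w_i\le w_{i_0}$. $\square$

#### A.2.3 Counting epochs

**Lemma 3 (Number of lucky epochs).** *On $\mathcal E$, the number of lucky epochs in a run is at most a deterministic integer $n_1\lesssim\Phi(K,S)+\log N$. A lucky epoch with floor $0$ ends at state $0$.*

*Proof.* The definitions of $k$, $K_0$, and $s(\phi)$ give

$$d\,\bar k(\phi)\gtrsim\lambda(s(\phi)),\qquad \log(K_0s(\phi))\ge\lambda(s(\phi)),\qquad \lambda(s(\phi))\gtrsim\min\{\lambda_1,\lambda_2+\phi\}. \tag{9}$$

In particular, $c\lesssim\bar k(\phi)$ and $\bar k(0)\gtrsim\lambda_2/d$. The state decreases strictly, so the epochs fall into three consecutive phases, some possibly empty.

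*Phase I: $j\ge2h$ and $j>\bar k(0)$.* The floor is $h$, and $h\ge3$ because $C_\star$ is large. Set aside the last epoch of the phase. Every other epoch ends at a state at least $2h\ge h+3$. If lucky, it lowers the state by at least $\bar k(h)$. There are therefore at most $J/\bar k(h)\lesssim d\Lambda/\lambda(s(h))$ such lucky epochs.

If $p>0$, consider any block of consecutive epochs among these that contains $1+\lceil c/\bar k(h)\rceil\lesssim1$ lucky ones. After its first epoch, the state falls by at least $c$. By Lemma 2(3), the block divides $P$ by at least $K_0s(h)$. Since $P$ is monotone with values in $[p,1]$, there are at most $\log(1/p)/\lambda(s(h))$ disjoint blocks.

Combining the two counts and using $h\ge H/d$, the number of lucky epochs in this phase is

$$\lesssim1+\frac H{\lambda(s(h))}\lesssim1+\frac H{\lambda_1}+\frac{H}{\lambda_2+H/d}\le1+\frac H{\lambda_1}+d\log\Big(1+\frac H{d\lambda_2}\Big).$$

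The last step uses $y/(1+y)\le\log(1+y)$.

*Phase II: $\bar k(0)<j<2h$.* Here $\phi=\lfloor j/2\rfloor\ge j/3$. A lucky epoch lowers the state by at least $\min\{j/2,\bar k(\phi)\}$. Since $j>\bar k(0)\gtrsim\lambda_2/d$ and $d\ge1$, (9) shows that this decrease is $\gtrsim\psi(j)$, where

$$\psi(t)=\tfrac1d\min\{\lambda_1,\lambda_2+t\}.$$

The function $\psi$ is nondecreasing, so each lucky epoch has $\int_{j^+}^{j}dt/\psi(t)\gtrsim1$. Their number is thus

$$\lesssim\int_0^{2h}\frac{dt}{\psi(t)}\le\frac{2dh}{\lambda_1}+d\log\Big(1+\frac{2h}{\lambda_2}\Big)\lesssim\Phi(K,S)+\log N.$$

Here we used $h\le H/d+2\log_2N+1$ and $\lambda_1\ge\lambda_2\ge d\log2$.

*Phase III: $1\le j\le\bar k(0)$.* These are exactly the epochs with floor $0$. By Lemma 2(1) and (2), a lucky one ends at state $0$. $\square$

#### A.2.4 Counting rounds

**Lemma 4 (Cost of an epoch).** *On $\mathcal E$, an epoch with floor $\phi$ leading from $j$ to $j^+$ takes*

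$$\lesssim1+\frac Kb(j-j^+)+\frac{KS}b(1+\phi)2^{-\phi} \tag{10}$$

*rounds.*

*Proof.* Put $u=1+\log(1+q)$. We first bound the counter $t$ in (5). Only epochs with floor at most $i$ make level-$i$ measurements, and each makes at most $4K_0s(i)$ of them. If $i\ge h$, there are at most $N\le2^i$ such epochs. If $i<h$, then (6) and the strict decrease of the state allow at most $\bar k(0)+2i+1$ of them.

Since $\bar k(0)\lesssim\log K+u$, it follows that $\log t\lesssim\log K+u+i$. Hence

$$\ell_{i,t}\lesssim1+Su(1+i)4^{-i}.$$

By Lemma 1, the epoch has $n\le4+(j-j^+)/D$ batches. Each makes at most $2K_0D$ measurements. In total, the epoch makes at most $4K_0\lceil\sqrt q\,\rceil2^\phi$ measurements at level $\phi$, and at most $2K_0$ at each higher level. As $u\lceil\sqrt q\,\rceil\lesssim1+q$, its number of evaluations is

$$\lesssim nK_0D+K_0S(1+q)(1+\phi)2^{-\phi}.$$

To convert this to rounds, multiply by $2\nu/b$ and add $n$. Using $KD/b\le1+K/b$ and $KSq/b=1$, the result is

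$$\lesssim n\Big(1+\frac Kb\Big)+\frac{KS}b(1+\phi)2^{-\phi}.$$

Both $n\le4+(K/b)(j-j^+)$ and $n\le5(j-j^+)$ hold, which gives (10). $\square$

*Proof of Theorem 1.* List the indicators of lucky epochs in the chosen piece, and extend the list by ones after the run ends. By Lemma 2, the position of the $(n_1+1)$-th one has mean at most $2(n_1+1)$. By Markov's inequality, it is at most $8(n_1+1)$ with probability at least $3/4$. Also, the probability that two epochs with floor $0$ occur and the first two are both unlucky is at most $1/4$.

Let $\mathcal G$ be the event that the position bound holds and this double failure does not occur. Then $\Pr(\mathcal G)\ge1/2$.

On $\mathcal E\cap\mathcal G$, Lemma 3 shows that the run has at most $8(n_1+1)$ epochs, of which at most two have floor $0$. By (6), at most two epochs have any given floor in $\{1,\dots,h-1\}$. At most $N\le2^{h/2}$ have floor $h$. Therefore

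$$\sum_{\rm epochs}(1+\phi)2^{-\phi}\lesssim1.$$

The initial measurement takes $\lesssim1+KS/b$ rounds. Summing (10), the total number of rounds is

$$\lesssim n_1+1+\frac{K(J+S)}b\lesssim\Phi(K,S)+\log N.$$

For sufficiently large $C_\star$, this total and $8(n_1+1)$ are both less than $N$. Neither cutoff then affects the chosen piece, and its state reaches $0$. At that point

$$v\ge f^\star-w_0\ge\max f-\varepsilon.$$

There are $\lceil\log_2(2/\delta)\rceil\le2/\delta$ independent runs. With probability at least $1-\delta/2$, all satisfy $\mathcal E$. With probability at least $1-\delta/2$, some run satisfies $\mathcal G$. When both statements hold, (7) shows that the highest-scoring point has regret at most $\varepsilon$.

If $q\ge\chi^d$, then $s(\phi)\ge\chi^{d/2}$ for every $\phi$, because $D\ge q$. All epochs are then lucky, so one run suffices. $\square$

### A.3 Proof of Theorem 2

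Auxiliary symbols in this subsection are local to it. We construct two families and bound the terms of (2) separately. The family responsible for the largest term proves the theorem.

In each family, the pieces are translates of one finite set, placed at mutual distance at least $W$. A function of range at most $W$ that is $1$-Lipschitz on each piece is then $1$-Lipschitz on the whole domain. Condition (P) is automatic. We consider an $N$-round policy that succeeds with probability at least $3/4$ on every member of the family.

#### A.3.1 A bump hidden at an unknown scale

Let $I=1+\lfloor\log_6(W/(12\varepsilon))\rfloor$, so that $\Lambda\lesssim I\le\Lambda$. Let $n_0=\lceil(\chi/6)^d\rceil\ge2$, and let $r_i=2\chi\varepsilon6^i$ for $0\le i<I$.

By comparing volumes, the ball of radius $r_i$ centered at $2r_ie_1$ contains a $(6r_i/\chi)$-separated set $Y_i$ with $n_0$ points. Each piece is a copy of $\{0\}\cup\bigcup_iY_i$, and norms below are measured from its own origin. Distinct points of a piece satisfy

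$$\|x-x'\|\ge(\|x\|+\|x'\|)/\chi . \tag{11}$$

Within $Y_i$, this follows from the separation, since norms lie in $[r_i,3r_i]$. In all other cases, one norm is at most half the other, and (11) follows from $\chi\ge3$.

Set $f_0(x)=-\|x\|/\chi$ on every piece. For a point $y$ that is not an origin, obtain $f_y$ from $f_0$ by changing the value at that single point to $\|y\|/\chi$.

Each $f_y$ is $1$-Lipschitz by (11), and $|f_y|\le W/2$. In the piece of $y$, every $x\ne y$ has

$$f_y(y)-f_y(x)=(\|y\|+\|x\|)/\chi\ge\|x-y\|/\chi .$$

On the other pieces, (G) holds around the origin. Since $f_y(y)\ge2\varepsilon$ and all other values are nonpositive, $y$ is the only $\varepsilon$-optimal point. The domain has $\nu(1+In_0)\le\nu\chi^d\Lambda$ points, so (M) holds.

*The cost of scales.* Couple the executions on $f_0$ and $f_y$ by using the same noise and internal randomness. They agree until $y$ is evaluated. Success on $f_y$ therefore implies that the execution on $f_0$ evaluates or reports $y$. Averaging over $y$ gives $Nb+1\ge\frac34\nu In_0$, so

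$$N\gtrsim K_-\Lambda/b. \tag{12}$$

*The cost of replication.* Suppose $\sigma>0$, and restrict $y$ to the $\nu n_0$ points in the copies of $Y_0$. Then $f_y(y)-f_0(y)\le12\varepsilon$. Let $T_y$ count the evaluations of $y$. The chain rule bounds the KL divergence of the execution on $f_0$ from that on $f_y$ by $72\varepsilon^2\mathbb E_0[T_y]/\sigma^2$.

Pinsker's inequality, averaging over $y$, and $\sum_yT_y\le Nb$ give

$$\frac34\le\frac1{\nu n_0}+\frac{6\varepsilon}\sigma\sqrt{\frac{Nb}{\nu n_0}}.$$

Since $\nu n_0\ge2$,

$$N\gtrsim K_-\sigma^2/(b\varepsilon^2). \tag{13}$$

#### A.3.2 A hidden word in every piece

Let $M=2^d$, and let $J$ be the largest integer with $2\varepsilon16^J\le W$ and $\nu M^J\le1/p$. The hypotheses give $J\ge1$ and $\log(1/(\nu p))\ge\frac12\log(1/p)$. Therefore $dJ\gtrsim H$.

Put $a_k=2\varepsilon16^{J-k}$. By comparing volumes, the unit ball contains $\frac12$-separated points $u_1,\dots,u_M$. Identify a word $x\in\{1,\dots,M\}^J$ with the point

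$$\sum_{k=0}^{J-1}4a_ku_{x_{k+1}}.$$

Each piece is a copy of this set. Let $x\wedge x'$ denote the length of the longest common prefix. If $x\wedge x'=k<J$, summing a geometric series gives

$$a_k\le\|x-x'\|\le\tfrac{128}{15}a_k. \tag{14}$$

Draw independent uniform words $\theta_1,\dots,\theta_\nu$ and an independent uniform index $I\in\{1,\dots,\nu\}$. The *null objective* equals $-a_{x\wedge\theta_i}$ on piece $i$. The *true objective* differs from it only at $\theta_I$ in piece $I$, where its value is $0$ in place of $-2\varepsilon$.

We check that every true objective belongs to the class. If $x\wedge x'=k<J$ within a piece, their values either coincide or both lie in $[-a_k,0]$. By (14), the objective is $1$-Lipschitz. If $x\wedge\theta_i=k<J$, the gap between $\theta_i$ and $x$ is at least $\frac{15}{16}a_k\ge\|x-\theta_i\|/12$. Thus (G) holds. The range is $a_0\le W$, and (M) holds because $\nu M^J\le1/p$. The only $\varepsilon$-optimal point is $\theta_I$ in piece $I$.

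*The cost of localization.* Run the policy on the null objective, and treat its report as an evaluation in round $N+1$. After each round, reveal further symbols of each $\theta_i$, one at a time, until no word evaluated in piece $i$ agrees with the revealed prefix or the entire word is revealed.

The revealed prefixes determine the means of all observations so far. Given these prefixes and the history, the unrevealed symbols are therefore independent and uniform.

Suppose piece $i$ receives $n$ evaluations in a round. Its revealed prefix can grow by more than $t$ symbols only if one of those words matches the next $t$ symbols. This has probability at most $nM^{-t}$. The expected growth is thus at most

$$\sum_{t\ge0}\min\{1,nM^{-t}\}\le3+\log_M(1+n).$$

By concavity, the expected growth averaged over pieces is at most $3+\log_M(1+b/\nu)$ per round.

The true and null executions can be coupled to agree until $\theta_I$ is evaluated in piece $I$. Success on the true objective therefore implies that the null execution reveals all of $\theta_I$. Since $I$ is independent of the null execution,

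$$\tfrac34J\le(N+1)\big(3+\log_M(1+b/\nu)\big).$$

It follows that

$$N\gtrsim\frac{dJ}{d+\log(1+b/\nu)}. \tag{15}$$

#### A.3.3 Depth near the noise floor

Use the same family, and suppose $\sigma>0$. Put

$$Q=\frac{b\varepsilon^2}{\nu\sigma^2},\qquad\rho=\log_2(1+3200NQ),\qquad t_0=J,\qquad t_n=\left\lfloor\frac{dt_{n-1}-\rho}{d+8}\right\rfloor .$$

We claim that $t_N\le0$. Suppose otherwise. Then $t_0>\dots>t_N\ge1$, and the integers $k_n=J-t_n$ satisfy

$$0=k_0<\dots<k_N<J,\qquad d(k_n-k_{n-1})\ge\rho+8t_n. \tag{16}$$

Abort the execution just before any round that would bring the total number of evaluations in piece $I$ above $8Nb/\nu$. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $I$, the words, and this stopped execution under the null and true objectives. The unstopped null execution is independent of $I$, so Markov's inequality gives $\mathbb P_0({\rm abort})\le1/8$.

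Define a third law $\mathbb Q$ in the same way, except that an evaluation of $x$ in piece $I$ during round $n$ has mean $-a_{\min\{x\wedge\theta_I,\,k_n\}}$. This differs from the null or true mean only when $x\wedge\theta_I>k_n$. The difference is at most $a_{k_n}=2\varepsilon16^{t_n}$.

Under $\mathbb Q$, the choices in round $n$ depend on $\theta_I$ only through its first $k_{n-1}$ symbols. Each chosen word in piece $I$ therefore has $x\wedge\theta_I>k_n$ with conditional probability at most $2^{-d(k_n-k_{n-1})}$. By the chain rule and (16), for $e\in\{0,1\}$,

$${\rm KL}(\mathbb Q\,\|\,\mathbb P_e)\le\frac{8Nb}\nu\max_n\left\{2^{-d(k_n-k_{n-1})}\frac{4\varepsilon^22^{8t_n}}{2\sigma^2}\right\}\le16NQ\,2^{-\rho}\le\frac1{200}.$$

By Pinsker's inequality, both total variation distances are at most $1/20$.

Under $\mathbb Q$, the last symbol of $\theta_I$ is independent of the execution. The report is therefore correct with probability at most $1/2$. Also $\mathbb Q({\rm abort})\le1/8+1/20$. Hence the original policy succeeds with probability at most

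$$\mathbb P_1(\text{abort or correct report})\le\frac18+\frac1{20}+\frac12+\frac1{20}<\frac34,$$

a contradiction. This proves the claim.

Let $\tau=(\rho+d+8)/8$. The recursion implies $t_n+\tau\ge\frac d{d+8}(t_{n-1}+\tau)$. Since $t_N\le0$ and $\log(1+8/d)\le8/d$,

$$N\ge\frac d8\log(1+J/\tau).$$

Put $\lambda'=d+\log(1+Q)$, so that $\tau\lesssim\lambda'+\log N$. Using $\lambda'\ge d$, we obtain

$$d\log\Big(1+\frac J{\lambda'}\Big)\le d\log\Big(1+\frac J{\lambda'+\log N}\Big)+d\log\Big(1+\frac{\log N}{\lambda'}\Big)\lesssim N+\log N\lesssim N. \tag{17}$$

*Completion of the proof.* For every $t>0$,

$$\lambda(t/K_-)=\log\big((2\chi)^d+12^dt/\nu\big)\gtrsim d+\log(1+t/\nu). \tag{18}$$

Equations (12) and (13) bound the second term of $\Phi(K_-,S_-)$. Equations (15) and (18), with $dJ\gtrsim H$, bound the third.

If $\sigma\ge\varepsilon$, then $b/(\nu S_-)\ge Q/2$, so (17) and (18) bound the fourth term. If $\sigma<\varepsilon$, then $S_-<2$, and the fourth term is at most a constant times the third. Finally, $N\ge1$ by definition. $\square$

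### A.4 The corollaries and the earlier open question

*Proof of Corollary 1.* With $A=3^d$, we have $K_-\le K\le2\cdot864^dK_-$ and $S_-\le S\le S_-\log(K/\delta)$. For $a\ge1$, we have $\lambda(t)\le\lambda(t/a)+\log a$, while $\lambda\ge d\log2$. Multiplying $K$ or $S$ by a constant therefore changes $\Phi$ by at most a constant factor. Theorems 1 and 2 thus match in both cases of the corollary.

If $\sigma=0$, then $S=S_-=1$, and the fourth term of (2) is at most the third. When $b\ge\nu\chi^d$, (18) gives $\lambda(b/K_-)=\Theta(\log(2+b/\nu))$. When $b<\nu\chi^d$, the term $\nu\chi^d\Lambda/b$ dominates $H$ up to a factor $d$, so either denominator may be used. This gives (3).

For fixed $\nu$ and $\chi$, we have $\lambda(t/K_-)=\Theta(\log(2+t))$. This gives (4) when $\sigma\ge\varepsilon$. When $\sigma<\varepsilon$, the last terms of (2) and (4) are both $O(H/\log(2+b))$, so (4) holds again. $\square$

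We use the following hypotheses from Appendix A.2.1 of Anonymous (2026):

- In the embedding metric, $f$ is $L$-Lipschitz.
- The domain has at most $\nu$ components at a fixed connectivity scale, and $f$ has lower slope $\mu$ around the maximizer of each.
- For $w\in[\varepsilon,W]$, the set $\mathcal Z_w$ can be covered by $C_0\nu\max\{1,(D(w)/r)^{d_{\rm eff}}\}$ balls of radius $r$. Here $D(w)$ is the largest diameter of a component of $\mathcal Z_w$.
- The allocation satisfies $m\ell\le b\le T_{\max}$ and $\ell\ge32\sigma^2\varepsilon^{-2}\log(2T_{\max}/\delta)$.

The overhead defined there satisfies $\nu_{\rm eff}\ge C_0\nu(8\chi)^{d_{\rm eff}}$.

*Proof of Corollary 2.* Take the components as pieces. Then (G) holds, and it implies $D(w)\le2w/\mu$.

Suppose a piece meets $\mathcal Z_{\varepsilon/2}$ and $R\ge\varepsilon/L$. The ball of radius $R$ around its maximizer lies in $\mathcal Z_w$ for $w=\min\{W,2LR\}$, and $D(w)\le4\chi R$. A ball of radius $r/3$ contains at most one point of an $r$-separated set. Hence (P) holds with $A=C_0\nu(12\chi)^d$, and

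$$K\le2C_0\nu^2(576\chi^2)^d\le2\cdot9^d\nu_{\rm eff}^2.$$

If $m\ge K^2$, then $T_{\max}\ge K$, so $S\le2\ell$. Therefore

$$q\ge\frac m{2K}\ge\max\Big\{\chi^d,\frac{\sqrt m}2\Big\}.$$

The last assertion of Theorem 1 applies. Moreover, $KS/b\le1$ and $\lambda_1\ge\lambda_2\gtrsim\log m$. Substituting into (2) and using $\log(1+y)\le y$ completes the proof. $\square$

**Remark 1 (Tightness of (1) for wide batches).** The word family also satisfies the earlier paper's full list of assumptions. Take $\nu=1$, $J\ge2$, $W=a_0$, and $\mu=1/300$. Let the connectivity scale be the diameter, and let the largest analyzed tolerance be $W/16$.

By (14), the representation floor, defined there as $\mu$ times the minimum distance, is below $\varepsilon$. Each $\mathcal Z_w$ consists of the words sharing some prefix with $\theta_1$. If that prefix has length $k\ge1$, the mass is $2^{-dk}$ and $w<W16^{-(k-1)}$. The supremum of $\log(1/\pi(\mathcal Z_w))/\log(W/w)$ over the analyzed range is thus approached at $k=2$, giving $d_{\rm eff}=d/2$.

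By (14), $\mathcal Z_w$ splits into at most $2^{dt}$ sets of diameter at most $9\cdot16^{-t}D(w)$, for every integer $t\ge0$. This gives the alignment condition with $C_0=4^d$. Gaussian noise and farthest-point selection give the calibration and dispersion conditions. Hence $\nu_{\rm eff}=2^{\Theta(d)}$.

For $b\ge\nu_{\rm eff}^2$ and every $\sigma\ge0$, (15) now reads

$$N^\star\gtrsim\frac{d_{\rm eff}\log(W/\varepsilon)}{\log(b/\nu_{\rm eff})}.$$

This is the lower bound for noisy real-valued feedback that was left open in Remark 1 of Anonymous (2026).
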